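# The Approximation Ratio of Parallel Greedy Matching Is $\frac12+\Theta(1/\sqrt{\Delta})$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parallel greedy matching process, all unmatched vertices simultaneously pick a uniformly random unmatched neighbour, and two vertices that pick each other are matched. Vishvajeet N and Teganahally Sridhara proved that this process matches a constant fraction of the vertices of a sparse random graph, and asked how far their analysis extends to other graphs. We determine the worst-case guarantee of the process when it is run until no edge remains. On graphs with all degrees between $\delta\ge1$ and $\Delta$, the worst ratio of the expected matching size to the maximum is $\frac12+\Theta(1/\sqrt\Delta+\delta/\Delta)$. For $\delta=1$ this order is attained by bipartite graphs with a perfect matching and arbitrarily large girth.

The guarantee follows from an inequality valid for every graph with $m\ge1$ edges, maximum degree at most $\Delta$ and matching number $\nu$: the expected matching size is at least $\nu/2+\Omega(\nu^2/m+m/\Delta)$. The main difficulty is the last term. We obtain it by showing the process to an observer from whom some matched vertices are hidden among decoys, and proving that the process cannot reliably tell them apart.

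## 1 Introduction

Every maximal matching has at least half as many edges as a maximum one. A basic question about a randomized greedy rule is how much it gains over this bound on its worst input. The question has a long history for sequential rules [1, 3, 4, 7].

We answer it, up to a constant factor, for the synchronous process studied by Vishvajeet N and Teganahally Sridhara [8]. They work in $\mathbb G(n,p)$ with $np=\Theta(\log^{1+\epsilon}n)$, prove that degrees are stable for $\Theta(np)$ rounds, and deduce that a constant fraction of the vertices is matched. They use two properties of the graph: degrees agree up to a constant factor, and short cycles are scarce. They ask what survives on broader classes of graphs. We show how large a matching can be guaranteed on such classes.

> **Result.** Let $M$ be the matching produced by running the process until no edge remains. There is an absolute constant $c>0$ such that every graph with $m\ge 1$ edges, maximum degree at most $\Delta$ and matching number $\nu$ satisfies
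> $$\mathbb E|M|\ \ge\ \frac\nu2+c\left(\frac{\nu^2}{m}+\frac m\Delta\right).$$
> The infimum of $\mathbb E|M|/\nu$ over graphs with all degrees in $[\delta,\Delta]$, where $1\le\delta\le\Delta$, is
> $$\frac12+\Theta\left(\frac1{\sqrt\Delta}+\frac\delta\Delta\right).$$
> For $\delta=1$ this remains true for bipartite graphs with a perfect matching and any prescribed lower bound on the girth.

The formal statements are Theorems 1, 2 and 3. They separate the two hypotheses of [8]. Over graphs with degrees in $[\delta,\Delta]$, the ratio stays bounded away from $1/2$ exactly when $\Delta/\delta$ stays bounded. Local sparsity alone does not improve the order of the gain, since every graph of girth at least five satisfies the structural condition of [8].

These are worst-case results, and they do not sharpen what is known for $\mathbb G(n,p)$ itself. Our constant $c$ is very small.

### 1.1 Proof Overview

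Fix a maximum matching $M^*$, and call the two ends of one of its edges *partners*. The process gains over $\nu/2$ whenever two partners both get matched.

**Where the square root comes from.** Suppose that $a$ is matched, and that its partner $b$ has degree $D$ at that time. If $a$ is the end of smaller degree of its new edge, then the edge $ab$ was at least $1/D$ times as likely to be chosen. This gives a gain of order $\nu^2/m$. To keep this gain small, a bad graph must give the vertices $b$ many neighbours. It needs about $\nu D/\Delta$ vertices to serve as these neighbours, and in our example each of them contributes to the gain. The two effects balance at $D=\sqrt\Delta$.

**Why many edges should force a gain.** In expectation, a round deletes at most one edge per non-isolated vertex. So a graph with many edges keeps its vertices waiting for a long time. A waiting vertex $b$ is matched with probability at least $1/\Delta$ in each round. If its partner was going to be matched anyway, this accident is a gain.

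The obstacle is that an accident changes the rest of the process. A priori, the graph might detect that $b$ has gone and then leave its partner unmatched.

**Hiding the accidents.** We first show that many vertices which stay unmatched could be deleted without changing any round. We then hide each accidentally matched vertex in a group of decoys. An observer follows the process, and asks about a member of a group only when it needs the answer.

In a fixed fraction of the groups, the matched member is among the last to be asked about. These groups are spread evenly over the graph. Hence many of their members see their partners matched while the matched member is still hidden. Each such member is itself the matched one with constant probability.

Our argument leaves the following question open.

*Does $\sqrt\Delta$ times the worst-case advantage over $1/2$ converge, and to what value?*

### 1.2 Related Work

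A single round of the process is the rendezvous algorithm of Métivier, Saheb and Zemmari [6]. The iterated process is analyzed on random graphs in [8], which also surveys the work on its one-round behaviour and termination. We know of no earlier worst-case ratio for it beyond the $1/2$ given by maximality.

Dyer and Frieze [4] showed that the sequential rule that picks a uniformly random edge has worst-case ratio $1/2+o(1)$. For that rule, Miller and Pritikin [7] proved a guarantee of $1/2+\Omega(1/\Delta)$. They also proved an analogue of our term $\nu^2/m$ for graphs with a perfect matching. Aronson, Dyer, Frieze and Suen [1] showed that picking a random vertex and then a random neighbour beats $1/2$ by an absolute constant. Our examples show that this advantage is lost when the choice must be mutual.

Besser and Poloczek [3] give hard instances for the minimum-degree rule. Our construction borrows their idea of using a small set to raise the degrees of the vertices that are to stay unmatched. On regular graphs, other greedy and distributed rules are known to find almost perfect matchings [2, 5].

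Our proofs use the standard ideas of local resampling and deferred decisions. They do not depend on any result cited above.

### 1.3 Organization

Sections 2 and 3 define the process and the gain. Section 4 proves the term $\nu^2/m$. Section 5 shows that many unmatched vertices have no effect on the process, and Section 6 uses this to prove the term $m/\Delta$. Section 7 constructs the extremal graphs.

## 2 The Parallel Greedy Process

Let $G=(V,E)$ be a finite simple graph of maximum degree at most $\Delta$. Set $U_0=V$ and $G_t=G[U_t]$. Round $t\ge1$ has two steps.

1. Each vertex independently draws a uniformly random ordering of its neighbours, called its *list*. A non-isolated vertex of $G_{t-1}$ *chooses* the first vertex of its list that lies in $U_{t-1}$.
2. An edge of $G_{t-1}$ whose ends choose each other is a *handshake*. All handshakes join the matching, and their ends are deleted from $U_{t-1}$ to give $U_t$.

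This is the process of [8]. The later entries of the lists are used only in the analysis. We write $\Sigma$ for the collection of all lists in all rounds, and $M$ for the final matching. The *trajectory* is the sequence of sets of handshakes.

## 3 Notation and Preliminaries

**One round.** When discussing round $t$, we take degrees and neighbours in $G_{t-1}$ and put $x_u=1/\deg(u)$. Sums run over non-isolated vertices.

Given the past, an edge $uv$ is a handshake with probability $x_ux_v$. These events are independent for pairwise disjoint edges, and mutually exclusive for distinct edges that meet. A non-isolated vertex $u$ is matched with probability
$$h_u=x_u\sum_{v\sim u}x_v\ \ge\ \frac1\Delta. \tag{1}$$
In particular the process ends almost surely, and $M$ is maximal. If $G$ has $n$ vertices, then
$$\mathbb E\sum_t\sum_{uv\in E(G_{t-1})}x_ux_v=\mathbb E|M|\le n/2. \tag{2}$$

**The gain.** Fix a matching $M^*$, and write $u^*$ for the partner of $u$ in it. A vertex of the residual graph is *paired* if it has a partner that is still in that graph. Otherwise it is *single*.

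**Definition 3.1 (Gain).** The *gain* $\Gamma$ is the number of edges of $M^*$ with both ends covered by $M$, plus the number of vertices covered by $M$ but not by $M^*$. We put $\gamma=\mathbb E\Gamma$.

Since $M$ covers an end of every edge of $M^*$,
$$2|M|=|M^*|+\Gamma. \tag{3}$$
At most $\Gamma$ vertices are matched while single, and $|M\cap M^*|\le\Gamma$. Therefore
$$\mathbb E\sum_t\sum_{u\text{ single}}h_u\le\gamma,\qquad 
\mathbb E\sum_t\sum_{uv\in M^*\cap E(G_{t-1})}x_ux_v\le\gamma. \tag{4}$$

We may restart the process from $G_t$ with the matching $M^*\cap E(G_t)$. The gain of the restarted process is at most $\Gamma$.

## 4 Warmup: Few Edges Force a Gain

In this section $M^*$ is a maximum matching, of size $\nu$, and $G$ has $m\ge1$ edges.

The *lower end* of a handshake is its end of smaller degree in that round, with ties broken by a fixed rule. An *orphan* is a vertex $b$ that is never matched and whose partner is matched as a lower end. Let $d(b)$ be the degree of $b$ at the start of the round in which this happens. Let $O_t$ be the set of orphans whose partner is matched after round $t$.

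**Lemma 4.1 (Orphans are numerous and have large degree).** For every $t\ge0$,
$$|O_t|\ge\tfrac12|M^*\cap E(G_t)|-2\Gamma.$$
Moreover, $\mathbb E\sum_{b\in O_0}1/d(b)\le2\gamma$.

*Proof.* By maximality, at least $\frac12|M^*\cap E(G_t)|$ handshakes occur after round $t$. The lower end of each yields an orphan, unless it has no partner or its partner is also covered by $M$. There are at most $2\Gamma$ such exceptions.

In a given round, $u$ is a lower end with probability at most $\deg(u)\,x_u^2=x_u$. The expectation in the second claim is thus at most $\mathbb E\sum_t\sum_{u\text{ paired}}x_ux_{u^*}$. By (4), this is at most $2\gamma$. ∎

**Proposition 4.2 (Gain from few edges).** We have $\gamma\ge\nu^2/(32m)$.

*Proof.* As $m\ge\nu$, we may assume $\gamma\le\nu/8$. Then $\mathbb E|O_0|\ge\nu/4$. The orphans form an independent set, so $\sum_{b\in O_0}d(b)\le m$. The Cauchy–Schwarz inequality and Lemma 4.1 give $(\nu/4)^2\le2\gamma m$. ∎

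## 5 Many Unmatched Vertices Are Invisible

In this section $G$ has $n$ vertices and $M^*$ is any matching.

Fix a round $t$ and a vertex $b\in U_{t-1}$. The *$b$-choice* of a vertex is the first entry of its list in $U_{t-1}\setminus\{b\}$.

**Definition 5.1 (Witness).** A *witness* for $b$ in round $t$ is an edge of $G_{t-1}-b$ that is not a handshake, but whose ends are each other's $b$-choice. A vertex is *invisible* if it is never matched and has no witness in any round.

**Lemma 5.2 (Invisible vertices).** There are absolute constants $c_0,C_0>0$ with the following property. Let $Y$ be a set of never-matched vertices that is determined by the trajectory, and let $Y'$ be the set of its invisible vertices. Then
$$\mathbb E|Y'|\ge c_0\left(\mathbb E|Y|-\frac n{200}-C_0\gamma\right).$$

*Proof.* We show that most vertices have few witnesses, and that these witnesses can be removed without changing the trajectory.

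**Witnesses are few.** Let $q_t(e,b)$ be the probability, given the past, that $e$ is a witness for $b$ in round $t$. If $uz$ is a witness, then the positions of its ends in each other's lists, restricted to $U_{t-1}$, are $(1,2)$, $(2,1)$ or $(2,2)$. The lists then determine $b$. Hence
$$\sum_bq_t(uz,b)\le3x_ux_z. \tag{5}$$

Let $J_b$ be the total number of witnesses for $b$, and let $\Lambda_b=\sum_{t,e}q_t(e,b)$. Note that $\Lambda_b$ is determined by the trajectory. By (2) and (5), both $\sum_bJ_b$ and $\sum_b\Lambda_b$ have expectation at most $3n/2$. Put $J=1200$. In expectation, at most $n/400$ vertices have $J_b>J$ or $\Lambda_b>J$.

**Most witnesses are loose.** Let $g\ge32J$ be a large integer. Call a vertex *small* if its current degree is at most $g$, and *large* otherwise. Call a non-isolated vertex $u$ *weak* if one of the following holds:

- $u$ is single;
- $u$ is paired, and both $u$ and $u^*$ are small;
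- at least half of the neighbours of $u$ are single and have degree at most $2$.

In the second case $h_u\le g^2x_ux_{u^*}$. In the third case $h_u\le1\le4\sum x_ux_v$, where the sum is over the single neighbours $v$ of $u$. So (4) gives
$$\mathbb E\sum_t\sum_{u\text{ weak}}h_u\le(1+2g^2+4)\gamma\le7g^2\gamma. \tag{6}$$

Call a witness for $b$ *loose* if it is not in $M^*$, neither end is weak, and each end $u$ satisfies the following.

- If $u$ is large, at least $\deg(u)/8$ of its neighbours other than $b$ have a $b$-choice different from $u$.
- If $u$ is small, then either $u^*=b$ or the $b$-choice of $u^*$ is different from $u$.

Let $uz\notin M^*$ have no weak end, and condition on its being a witness for $b$. This conditions only the lists of $u$ and $z$. We claim that the requirement at $u$ fails with probability $O(1/g)$.

If $u$ is small and $u^*\ne b$, then $u^*$ is large and differs from $z$. Its $b$-choice is $u$ with probability at most $1/g$.

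If $u$ is large, more than half of its neighbours are paired or have degree at least $3$. Discard $b,z,u^*,b^*$ from among them. Each remaining vertex has a neighbour outside $\{u,b\}$. So, independently, each has a $b$-choice different from $u$ with probability at least $1/2$. At least $\deg(u)/2-4$ vertices remain, and Chebyshev's inequality proves the claim.

By (2), (4), (5) and (6), the expected number of witnesses that are not loose, summed over all $b$, is at most
$$3\gamma+21g^2\gamma+O(n/g).$$
Fix $g$ so that the last term is at most $n/400$, and put $C_0=24g^2$.

**Loose witnesses can be removed.** Fix $b$ and a trajectory $\omega$ in which $b$ is never matched. For a set $F$ of at most $J$ pairs (round, edge), let $A_F$ be the event that the trajectory is $\omega$, the witnesses for $b$ are exactly $F$, and all of them are loose. Witnesses for $b$ in the same round are disjoint edges, so we consider only such sets $F$.

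Obtain $\Sigma'$ from $\Sigma$ by independently redrawing, for each $(t,e)\in F$, the round-$t$ lists of the ends of $e$. Suppose that $\Sigma\in A_F$. In a given round, let $S$ be the set of redrawn vertices. We ask for the following outcomes.

- Each large $u\in S$ chooses a neighbour outside $S\cup\{b\}$ whose $b$-choice is not $u$. This has probability at least $1/8-2J/g\ge1/16$.
- Each small $u\in S$ with $u^*\ne b$ chooses $u^*$. This has probability at least $1/g$.
- A small $u\in S$ with $u^*=b$ keeps both its choice and its $b$-choice. This has probability at least $1/g^2$.

Over all rounds, these outcomes occur together with probability at least $g^{-4J}$.

We check that they imply $\Sigma'\in A_\emptyset$. A vertex $u$ of the first two kinds now chooses a vertex other than $b$ whose $b$-choice is not $u$. For the second kind this uses that $u^*$ is large: if $u^*\in S$, it now chooses a vertex outside $S\cup\{b\}$. So these vertices lie in no handshake and in no witness for $b$.

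There is at most one vertex of the third kind. Its $b$-choice is a vertex of the first two kinds. It has no handshake with $b$, since it had none before. So it too lies in no handshake and in no witness for $b$.

No vertex of $S$ was in a handshake before the redrawing, and all other lists are unchanged. Thus the handshakes are the same and no witness for $b$ remains, as required.

The old lists of the redrawn vertices are independent of $\Sigma'$. On $A_F$, they make every member of $F$ a witness in the residual graphs prescribed by $\omega$. Therefore
$$g^{-4J}\Pr(A_F)\le\Pr(\Sigma\in A_F,\ \Sigma'\in A_\emptyset)\le\Pr(A_\emptyset)\prod_{(t,e)\in F}q_t(e,b).$$
Summing over $F$ gives $\sum_F\Pr(A_F)\le g^{4J}e^{\Lambda_b(\omega)}\Pr(A_\emptyset)$.

Finally, sum over all pairs $(b,\omega)$ with $b\in Y(\omega)$ and $\Lambda_b(\omega)\le J$. By the first two steps, the left sides add up to at least $\mathbb E|Y|-n/200-C_0\gamma$. This proves the lemma with $c_0=g^{-4J}e^{-J}$. ∎

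## 6 Many Edges Force a Gain via Hidden Handshakes

Until Section 6.5, $G$ has $n$ vertices and $M^*$ is any matching. Let $\Gamma_T$ be the number of edges of $M^*$ that have both ends covered by $M$, at least one of them in the first $T$ rounds.

**Proposition 6.1 (Waiting produces a gain).** There are absolute constants $c_1,K>0$ and $\theta\in(0,1)$ such that the following holds for every integer $1\le T\le\theta\Delta$. Let $Y$ be the set of never-matched vertices that are paired in $G_T$ and have degree at least $K\Delta/T$ in $G_T$. Then
$$\mathbb E\Gamma_T\ge c_1\frac T\Delta\left(\mathbb E|Y|-\frac n{100}-C_0\gamma\right).$$

Let $\alpha\le1/2$ be the reciprocal of an integer, to be fixed at the end of the proof. Until then, implied constants do not depend on $\alpha$. Set
$$L=\alpha^{-8},\qquad K=\alpha^{-22},\qquad\theta=\alpha^{10},\qquad\mu=T/\Delta,\qquad D=K/\mu.$$
If $T<K$, then $Y$ is empty and there is nothing to prove. So we assume that $T$, and hence also $\Delta$, is at least $K$. Note also that $D\ge K$.

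### 6.1 Quiet Vertices

Let $X\subseteq V$ contain each vertex independently with probability $\alpha$, independently of $\Sigma$.

The *predecessors* of an edge $uz$ are the vertices before $z$ in the list of $u$, together with the vertices before $u$ in the list of $z$. An edge of $G_{t-1}$ is *$X$-close* in round $t$ if all its predecessors in $U_{t-1}$ belong to $X$. It *involves* these predecessors and its two ends.

Let $Q$ be the set of vertices of $Y\cap X$ that are never involved in an $X$-close edge. We call them *quiet*. The set $Q$ is determined by $\Sigma$ and $X$. As before, $Y'$ is the set of invisible vertices of $Y$.

**Lemma 6.2 (Quiet vertices are numerous).** The expected number of $X$-close edges, summed over all rounds, is $O(n)$. Moreover,
$$\mathbb E|Q|\ge\alpha\,\mathbb E|Y'|-O(\alpha^2n).$$

*Proof.* Restrict the lists to $U_{t-1}$. The edge $uz$ has $i$ predecessors in the list of $u$ and $j$ in the list of $z$ with probability at most $x_ux_z$. At least $\max(i,j)$ of these are distinct. Since $\sum_{i,j\ge0}\alpha^{\max(i,j)}=O(1)$, the first claim follows from (2).

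Suppose that an $X$-close edge involves a vertex $v\in Y'\cap X$. The edge has a predecessor other than $v$, since otherwise it would be a handshake at $v$ or a witness for $v$. So at least $\max(i,j,2)$ specified vertices lie in $X$. The expected number of such $v$ is therefore at most
$$\frac n2\sum_{i,j\ge0}(i+j+2)\alpha^{\max(i,j,2)}=O(\alpha^2n).$$
Since $\mathbb E|Y'\cap X|=\alpha\,\mathbb E|Y'|$, the second claim follows. ∎

### 6.2 An Observer Who Does Not See Every Handshake

We define an observer who knows $G$, $M^*$ and $X$, and receives partial information about each round. The construction uses extra randomness but does not affect the process.

The observer maintains disjoint *groups*. A group is an $L$-tuple of distinct vertices of $X$. Exactly one entry, the *ghost*, was matched in the round in which the group was created.

The observer may *query* an entry, and then learns whether it is the ghost. An entry is *open* until it is queried.

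At the start of round $t$, the observer knows the set $W$ consisting of $U_{t-1}$ and the open ghosts. Initially $W=V$ and there are no groups. Throughout the round, lists are restricted to this set $W$, and $\deg_W$ denotes the degree in $G[W]$.

A *candidate* is a vertex $v\in W\cap X$ with $\deg_W(v)\ge D$ that has not been an entry of any tuple formed in an earlier round. For $w\in W$, put
$$r_w=\sum_{v\sim w,\ v\text{ a candidate}}\frac1{\deg_W(v)}.$$
A *hub* is a vertex $w\in W\setminus X$ with $r_w\ge\alpha^2$. Each hub $w$ has a probability distribution on its candidate neighbours,
$$\pi_w(v)=\frac1{r_w\deg_W(v)}\ \le\ \frac1{\alpha^2D}. \tag{7}$$
Candidates and hubs are not open, so they lie in $U_{t-1}$. Round $t$ is presented to the observer in five steps.

1. **Marking.** This step takes place only if $t\le T$. Whenever a hub $w$ and a candidate $b$ head each other's lists, mark the handshake $wb$ independently with probability $\deg_W(w)/\Delta$. For each marked handshake form an $L$-tuple. Put $b$ in a uniformly random position, and fill the other positions with independent samples from $\pi_w$, called *decoys*.

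2. **Display.** Show the observer the marked hubs and their tuples. For every other vertex of $W$, display a list. A marked candidate displays an independent uniformly random *spare* list. Every other vertex displays its real list.

3. **Void tuples.** Call an edge of $G[W]$ *close* if neither end is a marked hub and all its predecessors in the displayed lists are open. A tuple is *void* if it repeats an entry, shares an entry with another tuple, or contains an end of a close edge. Reveal the position of the marked candidate in each void tuple.

4. **Finding the unmarked handshakes.** Go through the close edges of Step 3 in a fixed order. Skip an edge if one of its ends is known to be a ghost or a marked candidate. Otherwise query its open ends. If neither end is a ghost, also query its open predecessors. After all close edges have been treated, the tuples that are not void become groups.

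5. **Gain queries.** If $t>T$, query each open vertex whose partner was matched in this round. We call these *gain queries*. Finally, for every $t$, query any vertex that is the only open entry of its group.

Every unmarked handshake is a close edge, since all its predecessors in $W$ are ghosts. The ends of a close edge that is not skipped display their real lists, by the definition of a void tuple. Such an edge is a handshake exactly when its ends are not ghosts and all its predecessors are. So Step 4 finds all unmarked handshakes, and the observer can update $W$.

In a tuple that is not void, no decoy is matched in the current round. Thus each new group has exactly one ghost. After all rounds, the observer queries any remaining open vertices in a fixed order.

**Lemma 6.3 (Ghosts stay hidden).** Given everything the observer has seen, the ghosts not yet found are independent, and each is uniform among the open entries of its group.

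*Proof.* We use induction over the steps. Each query is determined by what the observer has seen, and its answer concerns one group. So queries preserve the property. The law of Steps 1–3 depends on the past only through information known to the observer. Hence these steps reveal nothing about old ghosts.

It remains to treat the new groups. Fix a display and a choice of positions for which the marked candidates are distinct. Its conditional probability is a product of three kinds of factors.

First, a marked hub $w$ with tuple $(v_1,\dots,v_L)$ and position $i$ contributes
$$\frac1{\deg_W(w)\deg_W(v_i)}\cdot\frac{\deg_W(w)}\Delta\cdot\frac1L\prod_{j\ne i}\pi_w(v_j)=\frac{r_w}{L\Delta}\prod_{j=1}^L\pi_w(v_j).$$
This does not depend on $i$.

Second, the displayed list of a vertex $v$ contributes $1/\deg_W(v)!$, whether it is real or spare.

Third, there is a factor $1-\deg_W(w)/\Delta$ for each unmarked hub $w$ and unmarked candidate that head each other's lists. Such a pair is a close edge, so it contains no entry of a tuple that is not void.

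Thus the probability does not depend on the positions in the tuples that are not void. Neither does the requirement that the marked candidates be distinct. These positions are therefore independent and uniform. ∎

We record two consequences. First, at the start of round $t$ no group has exactly one open entry. So each vertex of $W$ lies in $U_{t-1}$ with conditional probability at least $1/2$. For any nonnegative weights $f$ known to the observer at that time,
$$\mathbb E\sum_{z\in W}f(z)\le2\,\mathbb E\sum_{z\in U_{t-1}}f(z). \tag{8}$$

Second, define the *rank* of a group as the position of its ghost in the order in which its entries are queried. Give each void tuple an independent uniform rank in $\{1,\dots,L\}$.

**Corollary 6.4 (Ranks can be drawn in advance).** The joint law of the observer's view and the ranks can be generated as follows. In each round, sample the information shown in Steps 1–3 from its law given the view so far. Give each new tuple an independent uniform rank $R$. Answer "ghost" to the $R$-th query of a group, and to no other.

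*Proof.* Consider a query to a group that has received exactly $j$ answers, all negative. Given the view, the answer is positive with probability $1/(L-j)$ in the generated model. By Lemma 6.3 the same holds in the original one. All other transitions agree by definition, and the final view determines the ranks of the groups. ∎

### 6.3 Few Tuples Are Void

Given the past, a hub $w$ and a candidate neighbour $b$ form a marked handshake with probability $1/(\Delta\deg_W(b))$. Any two such events in the same round are independent or mutually exclusive. The hub $w$ is marked with probability $r_w/\Delta$, and its tuple then consists of $L$ independent samples from $\pi_w$.

Since $\sum_wr_w\le n$, the set $\mathcal T$ of all tuples satisfies
$$\mathbb E|\mathcal T|\le\mu n. \tag{9}$$
Similarly, in one round a given vertex fills at most $L/\Delta$ positions in expectation.

**Lemma 6.5 (Void tuples are rare).** The expected number of void tuples is $O(\alpha^4\mu n)$.

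*Proof.* By (7) and (9), the expected number of tuples with a repeated entry is at most $\mu nL^2/(\alpha^2D)$. The expected number that share an entry with another tuple is at most $Tn(L/\Delta)^2=\mu nL^2/\Delta$. Both quantities are at most $\alpha^4\mu n$.

For an edge $vz$ of $G[W]$, let $\kappa(vz)$ be the probability that all its predecessors are open when $v$ and $z$ draw independent uniform lists. If both ends lie in $U_{t-1}$, then $\kappa(vz)$ is at most the conditional probability that $vz$ is $X$-close. By (8) and Lemma 6.2,
$$\mathbb E\sum_{t\le T}\ \sum_{v\text{ a candidate}}\ \sum_{z\in W,\ z\sim v}\kappa(vz)=O(n).$$

Draw a spare list for every vertex, and condition on $wb$ being marked. The real lists of $w$ and $b$ are not displayed, and all other lists remain independent and uniform. Each end of $vz$ has at most two lists that it could display. So $vz$ is close with conditional probability at most $4\kappa(vz)$.

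The decoys are sampled independently of the lists. Hence the expected number of tuples containing an end of a close edge is $O(Ln/\Delta)=O(\mu nL/T)$. This is $O(\alpha^4\mu n)$, because $T\ge K$. ∎

### 6.4 Late Tuples Are Evenly Spread

Call a tuple *late* if its rank exceeds $(1-\alpha^2)L$. This has probability $\alpha^2$. For a tuple $e$, let $\pi_e$ be the distribution from which its decoys were drawn.

**Lemma 6.6 (Late tuples reach quiet vertices).** We have
$$\mathbb E\sum_{e\text{ late}}\pi_e(Q)\ge\alpha^2\mu\,\mathbb E|Q|-O(\alpha^4\mu n).$$

*Proof.* Let $Z_v=\sum_{e\text{ late}}\pi_e(v)$. If $v$ is a candidate in round $t$, let $\phi_t(v)$ be the fraction of its neighbours in $W$ that are hubs. Otherwise let $\phi_t(v)=0$.

Work in the model of Corollary 6.4, and condition on the view and on the ranks drawn before round $t$. The contribution of round $t$ to $Z_v$ has mean
$$\sum_{w\text{ a hub}}\alpha^2\frac{r_w}\Delta\pi_w(v)=\frac{\alpha^2\phi_t(v)}\Delta.$$
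It is a sum of indicators with nonpositive pairwise covariances, with nonnegative coefficients bounded by (7). Its variance is therefore at most $1/(\Delta D)$.

Put $\bar Z_v=(\alpha^2/\Delta)\sum_{t\le T}\phi_t(v)$. By the orthogonality of martingale increments,
$$\mathbb E|Z_v-\bar Z_v|\le\sqrt{\mu/D}=\mu/\sqrt K\le\alpha^4\mu. \tag{10}$$
This statement concerns only the view and the ranks, so it also holds in the original model. We can sum it over all $v$, and so the dependence between $Q$ and the ranks does not matter.

A quiet vertex that never appears in a tuple is a candidate in all of the first $T$ rounds. By (9), the expected number of vertices that do appear in a tuple is at most $L\mu n\le\alpha^2n$.

In each round, the sum of $1-\phi_t(v)$ over the candidates equals the sum of $r_w$ over the vertices of $W$ that are not hubs. Those outside $X$ contribute at most $\alpha^2n$. For those in $X$, we use (8) and the independence of $X$ and $U_{t-1}$:
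$$\mathbb E\sum_{w\in W\cap X}r_w\le2\,\mathbb E\sum_{w\in U_{t-1}\cap X}\ \sum_{v\in U_{t-1}\cap X,\ v\sim w}x_v\le2\alpha^2n.$$
Hence $\mathbb E\sum_{v\in Q}\bar Z_v\ge\alpha^2\mu(\mathbb E|Q|-4\alpha^2n)$. Together with (10), this proves the lemma. ∎

*Proof of Proposition 6.1.* Call a gain query *timely* if the ghost of its group has not been found before it. By Lemma 6.3, a timely gain query finds the ghost with conditional probability at least $1/L$. If it does, the queried vertex was matched in the first $T$ rounds and its partner was matched later. Distinct successful queries give distinct edges of $M^*$. Therefore
$$\mathbb E\Gamma_T\ge\frac1L\,\mathbb E[\text{number of timely gain queries}]. \tag{11}$$

Consider a quiet entry $v$ of a group. It is never matched and is paired in $G_T$, so its partner is matched after round $T$. Thus $v$ receives a gain query unless it is queried earlier.

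An edge treated in Step 4 with both ends in $U_{t-1}$ is $X$-close, so it does not involve $v$. This leaves two ways for $v$ to be queried earlier. It may be an end of a close edge whose other end is then found to be a ghost, which happens at most once per ghost. Or it may be the last open entry of its group. So all but at most $2|\mathcal T|$ quiet entries of groups receive gain queries.

In a late group, fewer than $\alpha^2L$ queries come after the ghost is found. Let $S_e$ be the number of decoy positions of $e$ that hold quiet vertices. The number of timely gain queries is then at least
$$\sum_{e\text{ late}}(S_e-\alpha^2L)-2|\mathcal T|-L\cdot|\{\text{void tuples}\}|. \tag{12}$$

Condition on $\Sigma$, on $X$, and on all extra randomness used before the decoys of $e$ are drawn. This fixes $Q$, and $S_e$ is binomial with parameters $L-1$ and $\pi_e(Q)$. By (9),
$$\mathbb E\sum_{e\in\mathcal T}|S_e-L\pi_e(Q)|\le2\sqrt L\,\mu n=2L\alpha^4\mu n.$$
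Also, the expected number of late tuples is at most $\alpha^2\mu n$. Substituting these bounds and Lemmas 6.5 and 6.6 into (11) and (12), and then using Lemma 6.2, we obtain
$$\mathbb E\Gamma_T\ge\alpha^2\mu\,\mathbb E|Q|-O(\alpha^4\mu n)\ge\alpha^3\mu\big(\mathbb E|Y'|-O(\alpha n)\big).$$
Fix $\alpha$ so that the term $O(\alpha n)$ is at most $c_0n/200$. Lemma 5.2 now gives the proposition with $c_1=c_0\alpha^3$. ∎

### 6.5 Putting Everything Together: The Gain Is $\Omega(m/\Delta)$

**Theorem 1 (Guarantee on every graph).** There is an absolute constant $c>0$ such that every graph with $m\ge1$ edges, maximum degree at most $\Delta$ and matching number $\nu$ satisfies
$$\mathbb E|M|\ge\frac\nu2+c\left(\frac{\nu^2}m+\frac m\Delta\right).$$

*Proof.* Let $M^*$ be a maximum matching. By (3) and Proposition 4.2, it suffices to show that $m=O(\Delta\gamma)$.

The vertices of $M^*$ cover all edges, so $m\le2\nu\Delta$. Proposition 4.2 then gives $\nu\le64\Delta\gamma$, and hence $m\le128\Delta^2\gamma$. This settles the case $\Delta<1/\theta$, so assume $\theta\Delta\ge1$.

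Let $n_t$ be the expected number of non-isolated vertices of $G_t$, and let $\nu_t=\mathbb E|M^*\cap E(G_t)|$. Both sequences are non-increasing. By (1) and (4),
$$n_{t+1}\le\Big(1-\frac1\Delta\Big)n_t,\qquad\sum_{t\ge0}(n_t-2\nu_t)\le\Delta\gamma. \tag{13}$$
The terms of the sum are nonnegative. In particular, $n_0\le2\nu+\Delta\gamma=O(\Delta\gamma)$.

Given the past, a round deletes at most $\sum_u\deg(u)h_u=\sum_u\sum_{v\sim u}x_v$ edges in expectation. This sum equals the number of non-isolated vertices. Since every edge is eventually deleted,
$$m\le\sum_{t\ge0}n_t. \tag{14}$$

Let $T_0$ be the largest power of two not exceeding $\theta\Delta$, and let $T$ range over $1,2,4,\dots,T_0$. Apply Proposition 6.1, with parameter $T$, to the process restarted from $G_T$ with its isolated vertices deleted. Call the resulting set $Y_T$.

Each edge of $M^*$ counted in this application has its first end matched in a round in $(T,2T]$. So different values of $T$ count different edges, and
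$$\gamma\ge c_1\sum_T\frac T\Delta\left(\mathbb E|Y_T|-\frac{n_T}{100}-C_0\gamma\right).$$

The set $Y_T$ contains every $b\in O_{2T}$ with $d(b)\ge K\Delta/T$. For a fixed orphan $b$, the values of $T$ with $d(b)<K\Delta/T$ sum to at most $2K\Delta/d(b)$. Also $\sum_TT\le2\Delta$. Both parts of Lemma 4.1 therefore give
$$\sum_TT\left(\frac{\nu_{2T}}2-\frac{n_T}{100}\right)\le O(\Delta\gamma).$$

By monotonicity,
$$2Tn_{4T}\le4T\nu_{2T}+\sum_{2T\le t<4T}(n_t-2\nu_t).$$
These ranges of $t$ are disjoint, so (13) yields
$$\sum_TT\left(\frac{n_{4T}}4-\frac{n_T}{100}\right)\le O(\Delta\gamma).$$

Let $S=\sum 2^jn_{2^j}$, summed over $1\le2^j\le4T_0$. The left side above is at least $(S-3n_0)/16-S/100$. Hence $S=O(\Delta\gamma)$. Finally, (13) and (14) give
$$m\le n_0+S+\Delta\,n_{4T_0}\le n_0+S+\frac{S}{2\theta}=O(\Delta\gamma).\qquad∎$$

## 7 Graphs on Which the Guarantee Is Tight

### 7.1 The Construction

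Let $s,D,\Delta$ be positive integers with $400s\le D\le\Delta/2$.

**Definition 7.1 (Extremal graphs).** An *$(s,D,\Delta)$-graph* has vertex classes $A$, $H$ and $B=B_1\cup B_2$, with the following edges.

- The set $A$ induces a disjoint union of copies of $K_{s,s}$, called *blocks*.
- The edges between $A$ and $B$ form a perfect matching between $A$ and $B_1$.
- Each vertex of $B$ has $D$ neighbours in $H$, and each vertex of $H$ has $\Delta$ neighbours in $B$. These edges contain a perfect matching between $H$ and $B_2$.

Such graphs exist. Take $2s$ disjoint copies of $K_{\Delta,D}$ between $B$ and $H$, and put $D$ of the $\Delta$ vertices on the $B$-side of each copy into $B_2$. Then $|B_1|$ is divisible by $2s$, so the blocks can be attached.

Every $(s,D,\Delta)$-graph has a perfect matching, minimum degree $s+1$ and maximum degree $\Delta$. It satisfies
$$\nu=|B|=|A|+|H|,\qquad|H|=\nu D/\Delta,\qquad D\nu\le m\le2D\nu.$$

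The bipartite double cover of an $(s,D,\Delta)$-graph is again one. When $s=1$, so is every finite cover, and this lets us make the girth arbitrarily large. Indeed, consider the cover with vertex set $V\times\mathbb Z_2^E$ in which crossing an edge $e$ flips coordinate $e$. A cycle in this cover projects to a non-backtracking closed walk that uses each edge an even number of times. So the girth at least doubles, and we may repeat.

### 7.2 The Degrees in $B$ Are Stable

Put $t_0=\lfloor D/20\rfloor$. Call an unmatched vertex of $B$ *low* if it has fewer than $D/2$ unmatched neighbours in $H$. Let $\ell_t$ be the expected number of low vertices in $G_t$.

**Lemma 7.2 (Degree stability in $B$).** For $t\le t_0$, we have $\ell_t\le2\nu e^{-D/15}$.

*Proof.* Fix $b\in B$. In one round, consider the edges that join a neighbour of $b$ in $H$ to a vertex that is not low. Their handshake probabilities sum to at most $D\cdot2/D=2$.

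If $Z$ of these edges are handshakes, then $2^Z$ counts the subsets of those handshakes. Each set of edges occurs with probability at most the product of its handshake probabilities. Hence $\mathbb E[2^Z\mid\text{past}]\le e^2$. So the probability that $b$ loses at least $D/4$ neighbours in this way within $t_0$ rounds is at most $e^{2t_0}2^{-D/4}\le e^{-D/15}$.

When $w\in H$ is matched to a low vertex, $\deg(w)$ vertices of $B$ lose a neighbour. The conditional expectation of the total loss of this kind in one round is
$$\sum_{v\text{ low}}\ \sum_{w\in H,\ w\sim v}x_vx_w\deg(w),$$
which is at most the number of low vertices.

A low vertex has lost at least $D/4$ neighbours in one of these two ways. Therefore
$$\ell_t\le\nu e^{-D/15}+\frac4D\sum_{j<t}\ell_j.$$
By induction, $\ell_t\le(1+4/D)^t\nu e^{-D/15}$, and the lemma follows. ∎

### 7.3 The Process Finds Little More Than Half

**Theorem 2 (Tightness of the guarantee).** Let $s\ge1$ and $400s\le D\le\Delta/2$. Every $(s,D,\Delta)$-graph satisfies
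$$\mathbb E|M|\le\frac\nu2+O\left(\frac\nu D+\frac{\nu D}\Delta\right)=\frac\nu2+O\left(\frac{\nu^2}m+\frac m\Delta\right).$$

*Proof.* Let $R$ be the number of edges of $M$ between $A$ and $B$. At most $R+|H|$ vertices of $B$ are matched, so
$$2|M|\le|A|+2|H|+R=\nu+\nu D/\Delta+R.$$
It remains to show that $\mathbb ER=O(\nu/D)$.

Call a block *active* while both of its sides contain unmatched vertices. Suppose that these sides have $i$ and $j$ unmatched vertices. The number $Z$ of handshakes inside the block in the next round satisfies
$$\mathbb EZ\ge\frac{ij}{(i+1)(j+1)}\ge\frac14,\qquad\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2.$$
Thus $Z\ge1$ with conditional probability at least $1/5$. After $s$ such rounds the block is inactive. So it is active for at most $5s$ rounds in expectation. Since $t_0/5\ge D/200\ge2s$, a Chernoff bound shows that it is still active after round $t_0$ with probability $e^{-\Omega(D)}$.

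Let $k_t$ count the handshakes between the block and $B$ in those of the first $t$ rounds at whose start the block was active. While the block is active, $|i-j|\le k_t$. When it becomes inactive, at most $k_t$ of its vertices remain. Its total contribution to $R$ is therefore at most
$$2k_{t_0}+2s\cdot\mathbf 1\{\text{the block is active after round }t_0\}.$$

In an active round $t+1$, the handshake probabilities of the edges from the block to vertices of $B$ that are not low sum to at most
$$\frac2D\left(\frac i{j+1}+\frac j{i+1}\right)\le\frac{2(2+k_t)}D.$$
Let $\ell_t'$ be the expected number of low vertices of $G_t$ that are adjacent in $G$ to the block. Then
$$\mathbb Ek_{t+1}\le\Big(1+\frac2D\Big)\mathbb Ek_t+\frac4D\Pr(\text{active after round }t)+\ell_t'.$$
Iterating gives $\mathbb Ek_{t_0}\le2\big(20s/D+\sum_{t<t_0}\ell_t'\big)$.

Now sum over the $|A|/(2s)$ blocks. Each vertex of $B$ is adjacent to at most one block, so Lemma 7.2 gives
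$$\mathbb ER=O(\nu/D)+O(\nu De^{-D/15})+\nu e^{-\Omega(D)}=O(\nu/D).\qquad∎$$

**Theorem 3 (Worst-case approximation ratio).** For integers $1\le\delta\le\Delta$, the infimum of $\mathbb E|M|/\nu$ over graphs with all degrees in $[\delta,\Delta]$ is
$$\frac12+\Theta\left(\frac1{\sqrt\Delta}+\frac\delta\Delta\right),$$
with absolute implied constants. For $\delta=1$, the same holds for bipartite graphs with a perfect matching and any prescribed lower bound on the girth.

*Proof.* We have $\nu^2/m+m/\Delta\ge2\nu/\sqrt\Delta$. The graph has at least $2\nu$ vertices, so also $m\ge\delta\nu$. The lower bound follows from Theorem 1.

For the upper bound, apply Theorem 2 with $s=\max(\delta,\lceil\sqrt\Delta\rceil)$ and $D=400s$. For the last assertion, take instead $s=1$ and $D=400\lceil\sqrt\Delta\rceil$, and pass to a bipartite cover of the required girth.

In either case, if $D>\Delta/2$, then $1/\sqrt\Delta+\delta/\Delta$ is bounded below by an absolute constant. The upper bound then holds because the ratio is at most $1$. ∎

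## References

[1] J. Aronson, M. Dyer, A. Frieze and S. Suen. Randomized greedy matching II. *Random Structures & Algorithms* 6(1), 1995.

[2] P. Bennett and T. Bohman. A natural barrier in random greedy hypergraph matching. arXiv:1210.3581.

[3] B. Besser and M. Poloczek. Greedy matching: guarantees and limitations. arXiv:1505.04198.

[4] M. Dyer and A. Frieze. Randomized greedy matching. *Random Structures & Algorithms* 2(1), 1991.

[5] S. Khoury, M. Purohit, A. Schild and J. Wang. On the randomized locality of matching problems in regular graphs. arXiv:2510.19151.

[6] Y. Métivier, N. Saheb and A. Zemmari. Analysis of a randomized rendezvous algorithm. *Information and Computation* 184(1), 2003.

[7] Z. Miller and D. Pritikin. On randomized greedy matchings. *Random Structures & Algorithms* 10(3), 1997.

[8] Vishvajeet N and S. Teganahally Sridhara. Degree stability of parallel greedy matching in random graphs. arXiv:2610.25507.
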